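# Closed and non-Borel sets of classical multi-network correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Postselected inflation approximates from the outside the distributions that classical agents can produce when strategies are reused within and across networks. Does it reject every incompatible distribution? We show that the answer depends on the wiring, and we give a necessary and sufficient condition that covers all multi-network scenarios. The condition becomes a combinatorial dichotomy for agents with at most two inputs, and for agents with private randomness no two of whom share more than two sources. Without an alternating cycle, the compatible set is closed and inflation is complete. With one, the compatible set is not even Borel once the finite outcome alphabets are large enough, so no countable family of inequalities describes it. Three identical agents in a triangle fall on the first side, and four identical agents in an alternating square fall on the second.

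## 1 Introduction

**Causal compatibility.** When each agent of a classical network has its own strategy, the achievable distributions form a simple set. Rosset, Gisin and Wolfe [2] proved that it is closed and semialgebraic. Navascués and Wolfe [4] proved that the inflation technique [3] eventually rejects every point outside it.

Gitton [1] introduced multi-network scenarios, in which one strategy may be used by several agents in several networks. This models memoryless devices that can be rewired. He proved that the limit of his postselected inflation hierarchy lies between the compatible set $\mathcal L$ and its closure $\overline{\mathcal L}$. We ask when these two sets differ, and whether some better hierarchy could close the gap when they do.

**Methods.** The closedness proof of [2] replaces each source by a finite one. That step fails for identical agents, as an example in the same paper shows. The same-strategy constraint is also a real restriction, even for symmetric data [5].

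In quantum theory, the finite-dimensional Bell correlations do not form a closed set [6], and quantum behaviors are not semialgebraic [7]. The finite-dimensional set is nevertheless a countable union of compact sets, hence Borel.

The closest mathematical work concerns graph limits [8]. It is classical that the four-cycle detects quasirandomness [9] and that limits of $\{0,1\}$-valued graphons need not be $\{0,1\}$-valued [10]. Our opening example is a translation of these facts. Regions of subgraph densities can also be complicated. Their valid linear inequalities are undecidable [11], their slices can project to nowhere differentiable curves [12], and finitely many densities can force a graphon to contain any prescribed graphon [13]. All of these regions are compact. We know of no earlier non-Borel set of correlations with finitely many outcomes.

**Objectives.** We prove three statements.

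1. The set $\mathcal L$ is closed for all alphabets exactly when the wiring avoids an obstruction that we call a definite pattern in a pinned class (Theorem 7).
2. The simplest obstruction, an alternating cycle, makes $\mathcal L$ non-Borel, whatever the rest of the scenario looks like (Theorem 8).
3. In a broad family that includes every example of [1], alternating cycles are the only obstruction, so nothing lies between these two behaviors (Corollary 9).

Several tools are borrowed. The first proof uses the Aldous–Hoover theorem [14]. Its exact extraction of randomness from the sources extends the approximate construction of [1, Appendix A]. The second proof uses the forcing of structure by vanishing densities [8, 12], the affine simulation of machines [15, 16], and the link between recurrence, countdowns and infinite trees [17, 18]. It ends with a scaling argument in the style of Erdős, Lovász and Spencer [19] and a standard use of Lusin's uniqueness theorem [20].

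**Outline.** Section 2 presents an example, and Section 3 fixes the notation. Section 4 explains the two mechanisms informally. Section 5 states the results, and Section 6 applies them. The two main proofs are in the appendices.

## 2 The square of identical agents

Four sources emit independent uniform values $x_1,x_2,y_1,y_2\in[0,1]$. Four agents share a strategy $A:[0,1]^2\to\{\pm1\}$ and output $a_{ij}=A(x_i,y_j)$. Can their outcomes be four independent fair signs?

They cannot. Let $\sigma_j$ be the singular values of the integral operator with kernel $A$. Since $\sum_j\sigma_j^2=\int A^2=1$, we have
$$
\mathbb E[a_{11}a_{12}a_{21}a_{22}]=\sum_j\sigma_j^4>0. \tag{1}
$$

Postselected inflation never notices this. It allows the agents to share a random $n\times n$ table, and it feeds them pairwise distinct source values in $\{1,\dots,n\}$. If the table is filled with independent fair signs, different agents consult different entries. The uniform distribution therefore passes every level.

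Private randomness does not remove the phenomenon. Add a fifth agent who uses the same strategy on $(x_1,y_1)$, and require her to agree with the first. The strategy must then ignore its private randomness, and the same argument applies.

## 3 Causal compatibility

### 3.1 Network scenarios

A *scenario* consists of finitely many strategies and finitely many networks. A strategy $s$ has $d_s\ge1$ ordered input *ports*. A network has finitely many sources and agents. Each agent uses one of the strategies and has its ports connected to distinct sources. The sources emit independent uniform values in $[0,1]$. As in [1], private randomness is modeled by a *private port*: in every network, the source on that port is read by no other agent.

**Definition 1.** Fix a finite alphabet $O_s$ for each strategy. Measurable functions $f_s:[0,1]^{d_s}\to O_s$ produce an outcome distribution $p_N$ in each network $N$. The *compatible set* $\mathcal L$ consists of all lists $p=(p_N)_N$ obtained in this way.

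Reference [1] assumes that strategies are Riemann integrable. This does not affect $\overline{\mathcal L}$, because measurable strategies can be approximated in measure by step functions. Theorem 8 holds under either convention. Our closedness results are claimed only for measurable strategies.

### 3.2 Postselected inflation

Let $m\ge2$, and let $n$ be at least $m$ times the largest number of sources in a network. Consider a random family of tables $f_s:\{1,\dots,n\}^{d_s}\to O_s$, shared by all agents. Feed $m$ disjoint copies of a network $N$ with uniformly random, pairwise distinct source values. The list $p$ belongs to $\mathcal I_{n,m}$ if some random family of tables produces $p_N^{\otimes m}$ for every $N$. We call inflation *complete* if $\bigcap_n\mathcal I_{n,m}=\mathcal L$.

**Proposition 2.** For every $m\geq2$, we have $\bigcap_n\mathcal I_{n,m}=\overline{\mathcal L}$.

*Proof.* The inclusions $\mathcal L\subseteq\bigcap_n\mathcal I_{n,m}\subseteq\overline{\mathcal L}$ are proved in [1, Section 6.3]. Each $\mathcal I_{n,m}$ is closed, being the preimage of a polytope under the continuous map $p\mapsto(p_N^{\otimes m})_N$. ∎

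## 4 Completeness: motivation

The table of Section 2 acts as a random oracle. Every point of $\overline{\mathcal L}$ has a model of this kind, in which each *set* of sources carries a fresh random number that is known to the agents who receive the whole set. Completeness thus depends on whether the agents can manufacture these numbers by fixed functions of their inputs. On the edges of a forest, the values $x+y \bmod 1$ are independent and will serve. On the square, (1) rules out every candidate.

The strict inequality (1) can also be put to work. We will find one equation between observed probabilities that forces each of infinitely many hidden numbers to be strictly positive. Other equations make these numbers the successive values of a clock in a nondeterministic machine. The clock doubles at each step, may not exceed one, and is reset only when the machine rings a bell. Positivity then says that the bell rings infinitely often. Whether a machine can do so is a non-Borel property of its infinite input.

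## 5 Completeness: formal aspects

### 5.1 Definitions

Different strategies can be tied together by making agents agree on common inputs. We therefore track tuples of ports.

**Definition 3 (Classes).** A *view* is a strategy together with a nonempty ordered tuple of distinct ports. An agent *reads* a tuple of sources through a view if it uses that strategy and has those ports connected to those sources, in order. Two views are *linked* if some tuple in some network is read through both. A *class* is an equivalence class of the relation generated by linking. The common length of its views is its *arity*.

An agent may be able to draw randomness from further ports, provided that the other agents concerned can do the same. The next definition identifies when this is impossible.

**Definition 4 (Pinning).** An *extension rule* assigns to each strategy $s$ and nonempty port set $I$ a port set $e(s,I)\supseteq I$, subject to one condition. Whenever two agents of a network, with strategies $s$ and $s'$, receive the same set of sources on $I$ and $I'$, they also receive the same set on $e(s,I)$ and $e(s',I')$. The port set $I$ is *pinned* if $e(s,I)=I$ for every extension rule.

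The port sets of linked views have extensions of equal size, so either both are pinned or neither is. We may thus speak of *pinned classes*. Two cases are immediate from the definition:

- The set of all ports of a strategy is pinned.
- The ports on which an agent receives exactly the sources that it shares with another given agent form a pinned set.

**Definition 5 (Patterns).** A *pattern* of a class $C$ of arity $\ell$ is a nonempty set $H$ of tuples, read through $C$ in one network, in which no source occurs in two different positions. Write $x_{\mathbf u}$ for the values of the sources in a tuple $\mathbf u$, and put
$$
t(H,Z)=\mathbb E\prod_{\mathbf u\in H}Z(x_{\mathbf u}).
$$
The pattern is *definite* if $t(H,Z)\ne0$ for every measurable $Z:[0,1]^\ell\to\{\pm1\}$.

An *alternating cycle* is a pattern of a pinned class of arity two that has the form
$$
\{(u_i,v_i),\ (u_{i+1},v_i):1\le i\le k\},\qquad u_{k+1}=u_1,
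$$
on $2k\ge4$ distinct sources.

**Lemma 6.** In a definite pattern, every source lies in an even number of tuples. A pinned class of arity two has a definite pattern if and only if it has an alternating cycle.

*Proof.* Let $Z(x_1,\dots,x_\ell)=\prod_i\chi(x_i)$, where $\chi$ is a sign function of mean zero. Then $t(H,Z)=0$ whenever some source lies in an odd number of tuples. A definite pattern of pairs is therefore a nonempty bipartite graph with even degrees, and it contains a cycle. Conversely, an alternating cycle has $t(H,Z)=\sum_j\sigma_j^{2k}>0$, as in (1). ∎

### 5.2 Results

The first theorem applies to every scenario. It is proved in Appendix A.

**Theorem 7 (Completeness).** The following are equivalent.

1. Postselected inflation is complete for all finite alphabets.
2. The set $\mathcal L$ is closed for all finite alphabets.
3. No pinned class has a definite pattern.

The second theorem shows how badly completeness can fail. It is proved in Appendix B.

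**Theorem 8 (Non-Borel correlations).** If a scenario has an alternating cycle, then $\mathcal L$ is not a Borel set for any sufficiently large finite alphabets.

Polynomial and entropic inequalities, strict or not, define Borel sets. So do support conditions, and so does anything built from these by negation and countable conjunction or disjunction. Under the hypothesis of Theorem 8, any such test that accepts all of $\mathcal L$ also accepts uncountably many incompatible lists. This is a statement about exact compatibility. The approximation guarantees of [1] are unaffected.

**Corollary 9 (Dichotomy).** Suppose that every strategy has at most two ports or has a private port, and that no two agents of a network share more than two sources.

- If there is no alternating cycle, then $\mathcal L$ is closed and inflation is complete for all alphabets.
- If there is one, then $\mathcal L$ is non-Borel for all sufficiently large alphabets.

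*Proof.* By Lemma 6 and the two theorems, it suffices to exclude definite patterns in pinned classes of arity other than two. In a pattern of arity one, each source lies in exactly one tuple, so the pattern is not definite.

A set of three or more sources is received by at most one agent. Hence a class of arity at least three consists of a single view. For the same reason, we obtain an extension rule by extending every port set of size at least three to all ports and fixing the others. A pinned view of arity at least three therefore contains a private port. In any of its patterns, a source on that port lies in exactly one tuple. ∎

## 6 Application: triangle, square and tetrahedron

**The triangle.** Consider the one-strategy triangle of [1, Section 8.3]. Its three shared sources cannot carry an alternating cycle. Its compatible set is therefore closed and inflation is complete, although finite sources do not suffice [2]. The same conclusion holds for the Correlated Sleeper of [1], whose input pairs form forests, and for cyclically oriented rings of identical agents.

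**The square.** The scenario of Section 2 is an alternating cycle. For some finite $O$, the laws of $(A(x_i,y_j))_{i,j\le2}$, with $A:[0,1]^2\to O$ measurable, thus form a non-Borel set.

If the agents are given a private port, the two shared ports no longer form a pinned pair, and the set becomes closed. Adding the fifth agent pins the pair again, and the set is again non-Borel for large alphabets.

**The tetrahedron.** Take four sources and four identical agents with private randomness, who read the triples $123$, $124$, $134$ and $234$. The first two agents share exactly the sources $1,2$, so the port set $\{1,2\}$ is pinned. The sources $(1,3)$ link the port pair $(1,3)$ to $(1,2)$, and the sources $(2,3)$ link the port pair $(2,3)$ to $(1,2)$. Hence the source pairs $(1,3),(2,3),(2,4),(1,4)$ form an alternating cycle, and the compatible set is non-Borel for large alphabets.

## 7 Outlook

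**Higher arities?** For arity three and above, the condition in Theorem 7 is analytic. A combinatorial description appears related to the positive graph problem [21]. We have also not shown that every failure of closedness leads to a non-Borel set.

A first test case places identical deterministic agents on the vertices of a cube and sources on its edges, with one port per direction. This pattern is definite by three applications of the Cauchy–Schwarz inequality, as in [22], but the scenario has no alternating cycle.

**Small alphabets?** Two outcomes suffice for the square to have a non-closed compatible set. Our non-Borel construction stores the instructions of a machine in the outcomes, and we do not know how few outcomes are enough.

## A Completeness: proofs

### A.1 Pinned classes

Let $C$ be a pinned class of arity $\ell$, and let $\Omega$ be a finite set. Give strategy $s$ the alphabet $\Omega^{C_s}$, where $C_s$ is the set of its views in $C$. Each agent then reports one symbol for each tuple that it reads through $C$.

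For measurable $g:[0,1]^\ell\to\Omega$, let $P(g)$ be the list obtained when the symbol for $\mathbf u$ is always $g(x_{\mathbf u})$. Let $\Phi$ be the closed set of lists in which any two symbols reported for the same tuple agree almost surely.

**Lemma 10.** With these alphabets, $\mathcal L\cap\Phi=\{P(g):g\text{ measurable}\}$.

*Proof.* Clearly $P(g)\in\mathcal L\cap\Phi$. Conversely, take a model of a point of $\Phi$. Let $g_v:[0,1]^{d_s}\to\Omega$ give the symbol for the view $v\in C_s$. Call a port *essential* for $g_v$ if resampling it changes the value with positive probability. Resampling the other ports one at a time shows that $g_v$ is almost everywhere a function of its essential ports.

Let $e(s,I)$ consist of $I$ and the essential ports of all $g_v$ for which $v\in C_s$ has port set $I$. We check that this is an extension rule. Suppose that two agents receive the same set of sources on $I$ and $I'$. Each ordering of that set gives linked views $v,v'$, and $v\in C$ if and only if $v'\in C$. In that case the two symbols agree almost surely, so they depend essentially on the same sources. Taking the union over the orderings gives the required equality.

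Since $C$ is pinned, each $g_v$ depends only on the ports of $v$. Linked views give the same function of $\ell$ variables almost everywhere, so a single $g$ serves the whole class. ∎

### A.2 Oracle models

For a tuple $\mathbf u=(u_1,\dots,u_d)$, write $\mathbf u(I)=\{u_i:i\in I\}$. In an *oracle model*, each nonempty set $U$ of sources carries an independent uniform variable $\xi_U$. An agent with strategy $s$ and sources $\mathbf u$ outputs $\Gamma_s\big((\xi_{\mathbf u(I)})_{I\ne\emptyset}\big)$, where $\Gamma_s$ is measurable.

We use the Aldous–Hoover theorem in the following form [14, Theorem 7.22]. Consider a random array with values in a finite set, indexed by the finite tuples $\mathbf u$ of distinct natural numbers. Suppose that its law is invariant under permutations of $\mathbb N$. Then it has the law of an array $\Gamma\big((\xi_{\mathbf u(I)})_I\big)$, where $\Gamma$ is measurable and the $\xi_U$ are independent and uniform. Here $U$ ranges over all finite subsets of $\mathbb N$, including the empty set.

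**Lemma 11.** Every $p\in\overline{\mathcal L}$ has an oracle model.

*Proof.* Take a sequence of models whose lists converge to $p$, and let $x_1,x_2,\dots$ be independent and uniform. Each model defines an array whose entry at $\mathbf u$ is $(f_s(x_{\mathbf u}))_{s:\,d_s=|\mathbf u|}$. By compactness, a subsequence converges in law. The limit is permutation invariant, so it has the representation above.

It remains to remove $\xi_\emptyset$, for which we use the variance argument of [1, 4]. Label the sources of two disjoint copies of a network $N$ by distinct integers. In the limit array, their outcomes have law $p_N^{\otimes2}$. Given $\xi_\emptyset$, the copies are independent with a common law $q_N$. Thus $\mathbb E\,q_N(a)=p_N(a)$ and $\mathbb E\,q_N(a)^2=p_N(a)^2$ for every outcome $a$. It follows that almost surely $q_N=p_N$ for all $N$. Fix a value of $\xi_\emptyset$ for which this holds. ∎

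### A.3 Exact simulation of the oracle

We repeatedly split a uniform variable into countably many independent uniform components by distributing its binary digits.

**Lemma 12.** Suppose that no pinned class has a definite pattern. Then there are measurable maps $\phi_{s,I}:[0,1]^{d_s}\to[0,1]$, one for each strategy and nonempty port set, with the following properties in every network. All agents who receive a set $U$ of sources almost surely compute the same value $\xi_U$ from the corresponding map. These values are independent and uniform.

*Proof.* We proceed in three steps.

*Claim:* for each pinned class $C$ of arity $\ell$, there is a map $\psi_C:[0,1]^\ell\to[0,1]$ whose values on any one pattern of $C$ are independent and uniform.

> The class has finitely many patterns. For each pattern $H$, choose a sign function $Z_H$ with $t(H,Z_H)=0$. Split each variable $x$ into independent components $x^H$, and put
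> $$Z(x_1,\dots,x_\ell)=\prod_H Z_H(x_1^H,\dots,x_\ell^H).$$
> Every pattern $H'$ then satisfies $t(H',Z)=\prod_Ht(H',Z_H)=0$. Nonempty subsets of patterns are patterns. Hence all nonempty products of the signs on a pattern have mean zero, which means that these signs are independent and fair. Apply $Z$ to countably many independent components to obtain the binary digits of $\psi_C$.

*Claim:* the agents can compute common values $\eta_U$ for the sets $U$ that they receive on pinned port sets. These values are independent and uniform, even conditionally on the addresses defined below.

> A *type* is a tuple $\kappa=(C,w_1,\dots,w_\ell)$, where $C$ is a pinned class of arity $\ell$ and the $w_i$ are distinct binary words of equal length. Split each source value into an infinite binary *address* and one component $x^\kappa$ for each type. The addresses are almost surely distinct.
>
> An agent sorts $U$ by address into a tuple $\mathbf u$. It takes $C$ to be the class through which it reads $\mathbf u$, and $w_1,\dots,w_\ell$ to be the shortest address prefixes of equal length that are pairwise distinct. It then sets $\eta_U=\psi_C(x^\kappa_{\mathbf u})$. Any other agent who receives $U$ reads $\mathbf u$ through a linked view, so it finds the same type and the same value.
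>
> Condition on all addresses. The tuples of a given type form a pattern, because the prefix of a source determines its position. Their values are therefore independent and uniform by the first claim. Different types use independent components.

Finally, we treat arbitrary port sets. Unions and compositions of extension rules are extension rules. The union $\bar e$ of all of them therefore satisfies $\bar e(s,\bar e(s,I))=\bar e(s,I)$, so $\bar e(s,I)$ is pinned.

If an agent receives $U$ on $I$, let $\bar U$ be the set that it receives on $\bar e(s,I)$. This set does not depend on the agent. Split $\eta_{\bar U}$ into independent components indexed by the subsets of $\{1,\dots,|\bar U|\}$. Let $\xi_U$ be the component indexed by the ranks of the elements of $U$ in the address order on $\bar U$. Given the addresses, distinct sets $U$ select distinct components, so the $\xi_U$ are independent and uniform. ∎

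### A.4 Conclusion

*Proof of Theorem 7.* Proposition 2 shows that the first two statements are equivalent.

Assume the third statement, and let $p\in\overline{\mathcal L}$. Substituting the maps of Lemma 12 into the oracle model of Lemma 11 gives an ordinary model of $p$. Hence $\mathcal L$ is closed.

Conversely, let $H$ be a definite pattern of a pinned class of arity $\ell$, involving $w$ sources. Divide $[0,1]$ into $n$ equal intervals, and let $Z$ take independent fair signs on the $n^\ell$ cells. The quantity $t(H,Z)^2$ is the expected product of $Z$ over two disjoint copies of $H$. When the $2w$ source values lie in different intervals, this product has mean zero over the choice of $Z$. Therefore
$$
\mathbb E_Z\,t(H,Z)^2\le\binom{2w}{2}\frac1n,
$$
and we can choose sign functions $Z_n$ with $t(H,Z_n)\to0$.

Take $\Omega=\{\pm1\}$ in Section A.1, and let $p$ be a limit point of the lists $P(Z_n)$. Then $p\in\overline{\mathcal L}\cap\Phi$, and under $p$ the product of the symbols on $H$ has mean zero. If $p$ were compatible, Lemma 10 would give a sign function $g$ with $t(H,g)=0$. This contradicts definiteness. ∎

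## B Non-Borel correlations: proofs

We use three classical results from [20].

- The trees on $\mathbb N$ that have an infinite branch form a complete analytic set, which is therefore not Borel (Theorem 27.1).
- If $E$ is a Borel subset of a product of two Polish spaces, then the set of $\theta$ whose section $E_\theta$ has exactly one point is coanalytic (Lusin, Theorem 18.11).
- A set that is both analytic and coanalytic is Borel (Souslin, Theorem 14.11).

### B.1 An affine machine with a clock

Fix a computable enumeration of the finite sequences of natural numbers, and regard $w\in\{0,1\}^{\mathbb N}$ as a set of such sequences. Consider a nondeterministic machine that stores a sequence, initially empty, and repeats the following round:

1. Guess a number, by counting until choosing to stop.
2. Append that number to the stored sequence.
3. If the new sequence belongs to $w$, *ring*. Otherwise, halt.

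When $w$ is a tree, some computation rings infinitely often exactly when $w$ has an infinite branch. Trees form a closed set, so the inputs that admit such a computation form a non-Borel set.

Implement the machine with a finite control and three infinite binary stacks. The first stack initially holds $w$. The other two initially hold zeros and form a Turing tape, onto which input bits are copied as needed. Each instruction passes from a specified state to a specified state, and pushes or pops a specified bit on one stack. A pop applies only if that bit is on top. Some instructions are marked as ringing.

Encode a stack $\epsilon_1\epsilon_2\cdots$ by the point $\sum_i2\epsilon_i3^{-i}$ of the Cantor set $K$. Encode the control states by distinct numbers in $(0,1]$. A configuration is a vector $r\in[0,1]^5$, consisting of a *clock* $r_0$, a state $r_1$ and stacks $r_2,r_3,r_4$. Each instruction becomes a system of affine equations between $r$ and the next configuration $r'$:

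- The values $r_1$ and $r_1'$ equal the specified states.
- Pushing $\epsilon$ on stack $i$ reads $3r_i'=r_i+2\epsilon$, and popping it reads $3r_i=r_i'+2\epsilon$.
- The other two stacks are unchanged.
- Unless the instruction rings, $r_0'=2r_0$.

Add one instruction, $\mathsf{start}$, which depends on a parameter $\theta\in K$. It requires that $r_1=0$, that $r_1'$ is the initial state, that $r_2'=\theta$, and that $r_3'=r_4'=0$. Let $\Delta$ be the resulting finite set of instructions.

A *run* is an infinite sequence of configurations $r(n)\in[0,1]^5$ and instructions $\delta_n$, with $\delta_0=\mathsf{start}$, such that $(r(n),r(n+1))$ satisfies $\delta_n$ for every $n$. Every instruction sets $r_1'>0$, so $\mathsf{start}$ occurs only at time zero. A run is *live* if $r_0(n)>0$ for all $n$.

**Lemma 13.** The set $\Theta$ of parameters $\theta\in K$ that admit a live run is not Borel. Every $\theta\in\Theta$ admits a live run whose clock values all have the form $2^{-j}$ with $j\ge0$ an integer.

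*Proof.* If $r_i$ encodes a stack, the equation for popping $\epsilon$ has a solution $r_i'\in[0,1]$ exactly when the top bit is $\epsilon$. The solution encodes the remaining stack. By induction, every run follows an infinite computation on the input encoded by $\theta$.

A live run rings infinitely often, since a positive number cannot double forever within $[0,1]$. Conversely, take a computation that rings infinitely often. Set $r_0(n)=2^{-j}$, where $n+j$ is the first time at or after $n$ at which the instruction rings or is $\mathsf{start}$. This gives a live run. Thus $\Theta$ is the image of the non-Borel set above under the homeomorphism $\{0,1\}^{\mathbb N}\to K$. ∎

### B.2 The tests

Fix an alternating cycle of length $2k$ in a pinned class $C$. Write $x_1,\dots,x_k,y_1,\dots,y_k$ for its source values, with $x_{k+1}=x_1$.

Let $\Omega$ consist of a blank symbol $\bot$ and all tuples $(B,S,F,Z,\delta,R_0,\dots,R_4)$ such that $B,S,F,R_i\in\{0,1\}$, $Z\in\{0,\pm1\}$, $\delta\in\Delta$, and
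$$
B+S=1,\qquad F\le B,\qquad |Z|=B.
$$
The blank has no instruction, and all its numerical fields are zero. For $g:[0,1]^2\to\Omega$, we write $B(x,y)$ for the field $B$ of $g(x,y)$, and likewise for the other fields.

The field $B$ will define blocks, one per time step, and $S$ will lead from a block to its successor. The bits $R_i$ will store the configuration. The fields $F$ and $Z$ will keep the clock positive. We say that $g$ *passes at* $\theta$ if it satisfies the following five tests.

**(T1) Labels.** Almost surely, $g(x_1,y_1)$ and $g(x_1,y_k)$ have the same instruction if both are nonblank. Almost surely, $g(x_1,y_1)$ and $g(x_2,y_1)$ have the same bits $R_0,\dots,R_4$ if both are nonblank.

**(T2) Rectangles.** For fields $Q$ and $W$, let $\mathrm{Row}(Q,W)$ be the condition
$$
\Pr\big[Q(x_i,y_i)=Q(x_{i+1},y_i)=1\text{ for all }i<k,\text{ and }W(x_1,y_k)\ne W(x_k,y_k)\big]=0.
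$$
Let $\mathrm{Col}(Q,W)$ be the same condition with the roles of $x$ and $y$ exchanged. We require
$$
\mathrm{Row}(B,B),\quad \mathrm{Row}(S,S),\quad \mathrm{Row}(F,F),\quad \mathrm{Row}(F,Z),\quad \mathrm{Col}(B,S),\quad \mathrm{Col}(S,B).
$$

**(T3) Degrees.** For $h:\Omega\to\mathbb R$, the equation $\mathbb E[h(g(x_1,y_1))\,h(g(x_1,y_k))]=0$ says that $\int h(g(x,y))\,dy=0$ for almost every $x$. We impose it for $h=B-2S$ and for $h=F-BR_0$. For each equation $\alpha+\sum_i\beta_ir_i+\sum_i\beta_i'r_i'=0$ of each instruction $\delta^*$, we also impose it for
$$
h=\mathbf 1[\delta=\delta^*]\Big(B\big(\alpha+\textstyle\sum_i\beta_iR_i\big)+2S\sum_i\beta_i'R_i\Big). \tag{2}
$$
In the same way, using the pairs $(x_1,y_1)$ and $(x_2,y_1)$, we require
$$
\int\big(S-2B\,\mathbf 1[\delta\ne\mathsf{start}]\big)(x,y)\,dx=0\quad\text{for almost every }y. \tag{3}
$$

**(T4) Signs.** We require
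$$
\mathbb E\prod_{i=1}^kZ(x_i,y_i)Z(x_{i+1},y_i)=\mathbb E\Big[\prod_{i=1}^kB(x_i,y_i)B(x_{i+1},y_i)\prod_{i=1}^{k-1}R_0(x_i,y_i)\Big].
$$

**(T5) Start.** With positive probability, $g(x_1,y_1)$ has $B=1$ and $\delta=\mathsf{start}$.

Only pairs on the cycle occur in these tests. Each test is therefore a finite set of polynomial conditions on $\theta$ and $P(g)$.

### B.3 Passing the tests

In this subsection, statements about sets and functions hold up to null sets, and $|X|$ denotes Lebesgue measure.

**Lemma 14.** Suppose that a $\{0,1\}$-valued field $Q$ satisfies $\mathrm{Row}(Q,Q)$. Then $Q=\sum_b\mathbf 1_{X_b\times Y_b}$ for at most countably many rectangles of positive measure, where the $X_b$ are pairwise disjoint and so are the $Y_b$. If $\mathrm{Row}(Q,W)$ also holds, all $x\in X_b$ have the same row $W(x,\cdot)$. If $\mathrm{Col}(Q,W)$ holds, all $y\in Y_b$ have the same column $W(\cdot,y)$.

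*Proof.* We first show that $\mathrm{Row}(Q,W)$ makes the following event null:
$$
Q(x,y)=Q(x',y)=1,\qquad W(x,y')\ne W(x',y'). \tag{4}
$$
If an event in independent variables has positive probability, then by Jensen's inequality it holds with positive probability for several independent copies of one variable at once. Suppose that (4) is not null. Copy $y$ into $y_1,\dots,y_{k-1}$, and then copy $x'$ into $x_2,\dots,x_k$. With $x_1=x$ and $y_k=y'$, the resulting event contradicts $\mathrm{Row}(Q,W)$.

Now take $W=Q$. For almost every $y$, the set $\{x:Q(x,y)=1\}$ lies in one fiber of the map $x\mapsto Q(x,\cdot)\in L^1$. Let $X_b$ enumerate the fibers of positive measure whose row is nonzero, and write that row as $\mathbf 1_{Y_b}$. By Fubini's theorem, $Q=\sum_b\mathbf 1_{X_b\times Y_b}$. The $Y_b$ are disjoint because almost every column is supported in a single fiber. The remaining assertions follow because (4), or its transpose, is null. ∎

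**Lemma 15 (Main lemma).** Some $g$ passes at $\theta\in K$ if and only if $\theta\in\Theta$.

*Proof.* Suppose that $g$ passes. By (T1), the instruction of a nonblank symbol $g(x,y)$ is a function $\delta(x)$, and its bits are functions $R_i(y)$. By Lemma 14, each of $B$, $S$ and $F$ is a union of rectangles with disjoint sides. Call the rectangles $X_b\times Y_b$ of $B$ *blocks*, and assign to block $b$ the configuration
$$
r_i(b)=\frac1{|Y_b|}\int_{Y_b}R_i(y)\,dy.
$$

*Claim:* for almost every $x\in X_b$, there is a block $b'$ such that $(r(b),r(b'))$ satisfies $\delta(x)$.

> The test $h=B-2S$ gives $\int S(x,y)\,dy=|Y_b|/2$. Hence $x\in X'$ for a rectangle $X'\times Y'$ of $S$ with $|Y'|=|Y_b|/2$.
>
> By (3), the points of $Y'$ have nonzero $B$-columns. By $\mathrm{Col}(S,B)$, these columns coincide. Thus $Y'\subseteq Y_{b'}$ for a single block $b'$. By $\mathrm{Col}(B,S)$, all points of $Y_{b'}$ have the same $S$-column, so $Y'=Y_{b'}$.
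>
> Integrating (2) over $y$, with $\delta^*=\delta(x)$, now gives
> $$|Y_b|\Big(\alpha+\sum_i\beta_ir_i(b)\Big)+2|Y_{b'}|\sum_i\beta_i'r_i(b')=0.$$
> Since $2|Y_{b'}|=|Y_b|$, this is the required equation.

*Claim:* every block satisfies $r_0(b)>0$.

> Give $X_b$ and $Y_b$ their normalized measures, and let $\sigma_j(b)$ be the singular values of the kernel $Z$ on $X_b\times Y_b$. Since $|Z|=1$ there, $\sum_j\sigma_j(b)^2=1$. Both integrands in (T4) vanish unless the whole cycle lies in one block. That test therefore reads
> $$\sum_b\big(|X_b||Y_b|\big)^k\Big(\sum_j\sigma_j(b)^{2k}-r_0(b)^{k-1}\Big)=0. \tag{5}$$
> Suppose that $r_0(b)>0$. The test $h=F-BR_0$ gives $\int F(x,y)\,dy=r_0(b)|Y_b|$ for $x\in X_b$. Hence $X_b$ is covered by the row sides of rectangles of $F$ whose column sides have measure $r_0(b)|Y_b|$. These column sides are disjoint, and they lie in $Y_b$ because $F\le B$. There are thus at most $1/r_0(b)$ such rectangles.
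>
> By $\mathrm{Row}(F,Z)$, the kernel $Z$ has at most $1/r_0(b)$ distinct rows on the block, so its rank is at most $1/r_0(b)$. Convexity gives
> $$\sum_j\sigma_j(b)^{2k}\ge(\mathrm{rank})^{1-k}\ge r_0(b)^{k-1}.$$
> A block with positive clock therefore contributes a nonnegative term to (5). A block with $r_0(b)=0$ would contribute a strictly positive term, so no such block exists.

By (T5), some $X_b$ contains a set of positive measure on which $\delta(x)=\mathsf{start}$. Beginning there and applying the first claim repeatedly gives a run. The second claim makes it live, so $\theta\in\Theta$.

Conversely, let $\theta\in\Theta$, and take the live run with dyadic clock from Lemma 13. Put $J_n=(2^{-n-1},2^{-n}]$ for $n\ge0$, and define $g$ as follows.

- Set $B=1$ on $J_n\times J_n$ and $S=1$ on $J_n\times J_{n+1}$. Leave all other points blank.
- A nonblank symbol with $x\in J_n$ carries the instruction $\delta_n$.
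- A nonblank symbol with $y\in J_n$ has $R_i=1$ exactly when $y$ lies in the initial fraction $r_i(n)$ of $J_n$.
- If $r_0(n)=2^{-j}$, divide $J_n$ into $2^j$ equal intervals. On $J_n\times J_n$, let $F$ be the identity matrix on these intervals. Let $Z$ be the Hadamard matrix $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)^{\otimes j}$.

Tests (T1) and (T5) are immediate. Test (T2) holds because a path of $B$-, $S$- or $F$-pairs stays in one rectangle of that field, and the relevant rows or columns are constant there. Test (T3) follows from $|J_n|=2|J_{n+1}|$, the equations of the run, the choice of $F$, and the fact that only $\delta_0$ equals $\mathsf{start}$.

On block $n$, the normalized kernel $Z$ has $2^j$ nonzero singular values, all equal to $2^{-j/2}$. Their $2k$-th powers sum to $r_0(n)^{k-1}$. Every term of (5) vanishes, which is (T4). ∎

### B.4 Removing the projection

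Lemma 15 does not yet prove the theorem. The observed distribution depends on the chosen run, and the projection of a Borel set need not be Borel. The next lemma closes this gap.

**Lemma 16.** Let $\mathcal G$ be a finite set, and let $n_G\geq1$ be integers for $G\in\mathcal G$. For $v\in\mathbb R^{\mathcal G}$, put $\gamma_v(\lambda)=(\lambda^{n_G}v_G)_G$. Let $E\subseteq K\times(\mathbb R^{\mathcal G}\setminus\{0\})$ be Borel. Suppose that $\sum_i\gamma_{v_i}(\lambda_i)\in E_\theta$ for every nonempty finite family of vectors $v_i\in E_\theta$ and weights $\lambda_i>0$ with $\sum_i\lambda_i\le1$. Then $\{\theta:E_\theta\ne\emptyset\}$ is Borel.

*Proof.* Fix $\theta$ with $E_\theta\ne\emptyset$. Let $V$ be the linear span of $E_\theta$, and let $D=\dim V\ge1$.

For $v\in E_\theta$ and $0<\lambda<1/D$, the point $\gamma_v(\lambda)$ lies in $V$, and hence so does the derivative $\gamma_v'(\lambda)$. These derivatives span $V$. Indeed, if a linear functional $L$ annihilates all of them, then each polynomial $L(\gamma_v(\lambda))$ is constant. Comparing $\lambda=0$ with $\lambda=1$ gives $L(v)=0$.

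Choose a basis $\gamma_{v_1}'(\lambda_1),\dots,\gamma_{v_D}'(\lambda_D)$ of $V$. The map $\mu\mapsto\sum_i\gamma_{v_i}(\mu_i)$ sends $(0,1/D)^D$ into $E_\theta$, and its derivative at $(\lambda_1,\dots,\lambda_D)$ is an isomorphism onto $V$. By the inverse function theorem, $E_\theta$ has nonempty interior in $V$.

Choose coordinates $\mathcal J\subseteq\mathcal G$ for which the projection $V\to\mathbb R^{\mathcal J}$ is bijective. The image of $E_\theta$ contains an open set, and hence a rational point. That point has exactly one preimage in $E_\theta$. We conclude that
$$
\{\theta:E_\theta\ne\emptyset\}=\bigcup_{\mathcal J\subseteq\mathcal G}\ \bigcup_{\rho\in\mathbb Q^{\mathcal J}}\{\theta:\text{exactly one }v\in E_\theta\text{ has }v_{\mathcal J}=\rho\}.
$$
The left side is analytic, being the projection of a Borel set. By Lusin's theorem, the right side is a countable union of coanalytic sets, so it is coanalytic. Souslin's theorem finishes the proof. ∎

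### B.5 Conclusion

*Proof of Theorem 8.* Use the alphabets of Section A.1, with $C$ and $\Omega$ as in Section B.2. This case suffices, because $\mathcal L$ is the intersection of the compatible set for any larger alphabets with a closed set. Suppose that $\mathcal L$ is Borel. By Lemma 10, the set $\mathcal P=\{P(g):g\text{ measurable}\}$ is then Borel.

We first change coordinates. In each network, the pairs read through $C$ form a directed graph on the sources. Let $\mathcal G$ be the finite set of all weakly connected subgraphs of these graphs that have at least one arc, with each arc labeled by a nonblank symbol. For $G\in\mathcal G$, let $n_G$ be its number of vertices. Let $\tau_G(g)$ be the probability that $g$ takes the prescribed value on every arc of $G$.

The vector $\tau(g)$ equals $\Lambda(P(g))$ for a linear map $\Lambda$. Conversely, $P(g)=\Pi(\tau(g))$ for a polynomial map $\Pi$. To obtain $\Pi$, write the indicator of $\bot$ as one minus the sum of the other indicators, expand, and factor over connected components. Consequently,
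$$
\{\tau(g):g\text{ measurable}\}=\{v:\Pi(v)\in\mathcal P,\ \Lambda(\Pi(v))=v\}
$$
is Borel. The tests are polynomial conditions on $(\theta,\Pi(v))$, so
$$
E=\{(\theta,\tau(g)):\theta\in K,\ g\text{ passes at }\theta\}
$$
is Borel as well. By (T5), no section of $E$ contains zero.

*Claim:* the sections of $E$ have the property required in Lemma 16.

> Let finitely many functions $g_i$ pass at $\theta$, and choose disjoint intervals $L_i\subseteq[0,1]$ of lengths $\lambda_i$. Let $g$ be a rescaled copy of $g_i$ on each square $L_i\times L_i$, and let it be blank elsewhere. Source values connected by nonblank symbols must lie in the same interval. Hence $\tau_G(g)=\sum_i\lambda_i^{n_G}\tau_G(g_i)$.
>
> Each condition in (T1)–(T4) states that a function of some number $j$ of source values has mean zero. In each case, that function vanishes unless the nonblank symbols connect all $j$ values. For (T2), this uses the fact that two symbols with different fields cannot both be blank. The mean for $g$ is therefore the sum of the means for the $g_i$, weighted by $\lambda_i^j$, and it is zero. Test (T5) is clearly preserved. So $g$ passes at $\theta$.

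Lemma 16 now shows that $\{\theta:E_\theta\ne\emptyset\}$ is Borel. By Lemma 15, this set is $\Theta$, which contradicts Lemma 13. ∎

The proof also works for Riemann integrable strategies. The function constructed in Lemma 15 is continuous outside countably many lines, and the finite rescaled unions above preserve Riemann integrability. In Lemma 10, a Riemann integrable $g$ is obtained by fixing the remaining ports of some $g_v$ at almost any values.
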